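# Gradient-free methods with an arbitrarily inexact oracle for nonsmooth stochastic convex optimization: the noiseless rate survives up to noise level ε/n

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study nonsmooth stochastic convex optimization with a two-point oracle whose answers carry arbitrary errors of size at most $\delta$, such as rounding errors. Known methods with the optimal number of calls need $\delta$ to be quadratic in the accuracy $\varepsilon$. We show that, on every convex compact set in $\mathbb R^n$, the optimal number of calls is attainable already for $\delta$ of order $\varepsilon/n$. On the simplex, every method needs a number of calls exponential in $n\delta/\varepsilon$. Thus, up to logarithmic factors, noise on the simplex either costs nothing or rules out a polynomial number of calls.

**Keywords:** gradient-free methods, inexact oracle, admissible noise level, finite mantissa, stochastic optimization.

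## 1. Introduction

Suppose that someone splits a unit of a resource among $n$ uses, that is, picks a point of

$$S_n(1)=\Big\{x\ge 0:\ \sum_{i=1}^n x_i=1\Big\}.$$

The resulting loss $f(x;\eta)$ depends on random circumstances $\eta$. It is convex in $x$ and $M_1$-Lipschitz in the $l_1$ norm. The aim is to bring the mean loss within $\varepsilon$ of its minimum. One trial goes as follows:

- two allocations are named;
- both are tested under the same, freshly drawn $\eta$;
- the two losses are read off an instrument with finitely many digits, so each reading may be wrong by $\delta$.

How precise must the instrument be for a polynomial number of trials to suffice? How precise must it be to do as well as a perfect instrument? Is there a range in between, where missing digits can be paid for with extra trials?

We show that, up to logarithms, there is no such range. Our method makes

$$\tilde O\left(\frac{M_1^2n}{\varepsilon^2}\right)$$

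trials, which is optimal even for a perfect instrument, and it tolerates arbitrary errors of size $\varepsilon/(n\cdot\mathrm{polylog})$. For errors of size $\varepsilon\cdot\mathrm{polylog}/n$, no polynomial number of trials is enough. The positive result extends to every convex compact set, with the optimal rate for that set under a Euclidean Lipschitz condition. These are statements about oracle calls: the arithmetic cost of our method is exponential in general.

The question of which noise level leaves the rate intact was posed for the simplex by Gasnikov, Lagunovskaya, Usmanova and Fedorenko [1]. Their motivation was a finite mantissa, but their theorems require noise independent of the query, as do those of [4]. For exact oracles see [2, 3].

For arbitrary errors, methods with the optimal number of calls tolerate $\delta\sim\varepsilon^2/(M_2D\sqrt n)$, where $M_2$ is the Euclidean Lipschitz constant and $D$ is the diameter [5, 6]. Simulated annealing [7] tolerates $\varepsilon/n$, but makes many more calls. Risteski and Li [8] identified the larger of these two levels as the Euclidean threshold for polynomial methods. That the term $\varepsilon/n$ is not reached by smoothing is noted as a gap in [6, Appendix W.3]. We close this gap as well. Table 1 gives the comparison on the simplex, without logarithms.

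**Table 1**

| Source | Errors | Level $\delta$ | Calls |
|---|---|---|---|
| [1] | independent of the query | $\varepsilon$ | $M_1^2n^2/\varepsilon^2$ |
| [4] | independent of the query | $\varepsilon/\sqrt n$ | $M_1^2n/\varepsilon^2$ |
| [5] | arbitrary | $\varepsilon^2/(M_1n)$ | $M_1^2n/\varepsilon^2$ |
| [7] | arbitrary | $\varepsilon/n$ | $n^{4.5}$ values of the mean loss, each to accuracy $\varepsilon/n$ |
| Theorem 2 | arbitrary | $\varepsilon/n$ | $M_1^2n/\varepsilon^2$ |

Several ingredients are borrowed. Testing a distant point by shifting the query distribution slightly towards it is an idea of Bubeck, Eldan and Lee [9]. Its Gaussian form, which rests on the stability of a smoothed Hessian, is due to Lattimore and György [10]. Those papers concern one-point feedback, which is polynomially more expensive (see [11, 12] for recent bounds). Exponential weights on a chain of nets appear in [13, 14], and optimistically biased estimates in [15]. Our choice of covariance is a variant of the Lewis position [16]. The new step is inequality (7), which carries out the test along a chain of nets, one scale at a time.

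Section 2 fixes the model. Section 3 constructs the randomization, and Section 4 gives the method and the main theorem. Section 5 treats the simplex, with all queries feasible. Section 6 shows that neither the noise level nor the number of calls can be improved.

## 2. Stochastic optimization with an arbitrarily inexact two-point oracle

Let $Q\subset\mathbb R^n$ be convex and compact, with diameter at most $D$ in the Euclidean norm $|\cdot|$. The problem is

$$f(x)=E_\eta[f(x;\eta)]\to\min_{x\in Q},\tag{1}$$

and $f_*$ is its optimal value. We use the following **conditions**, with $1\le p\le2$:

1. $f(x;\eta)$ is convex in $x\in\mathbb R^n$ and integrable in $\eta$;
2. $|f(x;\eta)-f(y;\eta)|\le M_p(\eta)\|x-y\|_p$, where $E[M_p(\eta)^2]\le M_p^2$.

Condition 2 for a given $p$ implies condition 2 for $p=2$, with $M_2=n^{1/p-1/2}M_p$.

**Assumption 1.** *A call consists of two points. The oracle draws a fresh independent $\eta$ and returns the values of $f(\cdot\,;\eta)$ at these points, each with an error of absolute value at most $\delta$. The errors may depend on the problem, on the points, on $\eta$ and on everything generated so far.*

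Let $\mathcal H(r)$ be the natural logarithm of the smallest size of a Euclidean $r$-net of $Q$ consisting of points of $Q$. For $0<\varepsilon<M_2D$ put

$$L=40\ln\frac{2nM_2D}{\varepsilon},\qquad \Gamma=\int_{\varepsilon/(4M_2)}^{D}\sqrt{\mathcal H(r)}\,dr,\qquad \delta_0=\frac1{74L^{5/2}}\max\Big\{\frac\varepsilon n,\ \frac{\varepsilon^2}{M_2D\sqrt n}\Big\}.\tag{2}$$

Note that $L>27$. Up to the statement of Theorem 1 we rescale so that $M_2=D=1$, and we set $\mu=\varepsilon/(L\sqrt n)$.

For a matrix $\Sigma\succeq\mu^2I$ write $|h|_\Sigma=\langle h,\Sigma^{-1}h\rangle^{1/2}$. Given a point $\bar x$, define

$$\varphi(h)=E[f(\bar x+h+G)],\quad G\sim\mathrm N(0,2\Sigma),\qquad H(h)=\nabla^2\varphi(h).$$

The function $\varphi$ is smooth, convex and 1-Lipschitz, and $\varphi(0)\ge f(\bar x)$. Three more properties are proved in Appendix 1:

- **(A)** $\operatorname{tr}H(h)\le\sqrt n/\mu$;
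- **(B)** $H(h)\preceq3H(h')+\varepsilon I$ whenever $|h-h'|_\Sigma\le L^{-1/2}$;
- **(C)** $f(y)\ge\varphi(h)+\langle\nabla\varphi(h),y-\bar x-h\rangle-2\operatorname{tr}(\Sigma H(h))$ for all $y$ and $h$.

**Remark 1.** Oracle errors bias a finite-difference derivative along $d$ by about $\delta|d|_\Sigma$, so a large $\Sigma$ is desirable. The usual methods keep $\Sigma$ small so that the last term in (C) is at most $\varepsilon$. This is where the second power of $\varepsilon$ comes from. We let that term be large and cancel it against a curvature term.

## 3. Randomization built from a tree of candidate solutions

Put $r_j=2^{-j}$ and $J=\lceil\log_2(1/\varepsilon)\rceil$. Then $1\le J\le L$ and $\varepsilon/2<r_J\le\varepsilon$.

For $j=0,\dots,J$ take a smallest $r_j$-net of $Q$ and call its points the vertices of level $j$. Level 0 consists of one vertex, the root. Give each vertex $v$ of level $j\ge1$ a parent $v^-$ of level $j-1$ at distance at most $r_{j-1}$. Vertices of level $J$ are called leaves. Delete all other vertices that have no leaf below them.

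Suppose that every vertex $v$ except the root has a weight $q_v>0$, and that the weights of the children of each vertex sum to one. The weights define a random path $v_0,v_1,\dots,v_J$ from the root to a leaf. We write $\mathbb E_q$ for the average over this path.

Let $x_v\in Q$ be the mean position of the leaf, given that the path passes through $v$. Put

$$\bar x=x_{v_0},\qquad d_v=x_v-x_{v^-}.$$

The vectors $d_{v_j}$ are martingale differences, and their sum is the leaf minus $\bar x$. All leaves below a vertex of level $j-1$ lie within $4r_j$ of it. Hence

$$|d_v|\le8r_j\ \text{ at level }j,\qquad \mathbb E_q\sum_{j=1}^J|d_{v_j}|^2\le1.\tag{3}$$

**The covariance.** For a matrix $\Sigma\succ0$ define

$$\lambda_v=1\Big/\max\Big\{1,\ L^{3/2}\max_u|d_u|_\Sigma\Big\},\qquad h_v=h_{v^-}+\lambda_vd_v.$$

Here $u$ runs over $v$ and its ancestors other than the root. At the root we set $\lambda=1$ and $h=0$. The numbers $\lambda_v$ do not increase along a path. Also $\lambda_v|d_v|_\Sigma\le L^{-3/2}$, so $|h_v|_\Sigma\le L^{-1/2}$ for every $v$.

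We choose $\Sigma$ as a solution of

$$\Sigma=\mu^2I+\frac1{36}\,\mathbb E_q\sum_{j=1}^J\lambda_{v_j}d_{v_j}d_{v_j}^T.\tag{4}$$

By (3), the right side maps the convex compact set $\{\mu^2I\preceq\Sigma\preceq I\}$ continuously into itself. A solution therefore exists by Brouwer's theorem, and we take the lexicographically first one. It satisfies $\operatorname{tr}\Sigma\le1$.

Put $\Theta=(\sum_j|d_{v_j}|_\Sigma^2)^{1/2}$. Multiplying (4) by $\Sigma^{-1}$ and taking traces, we get

$$36n\ge\mathbb E_q\sum_j\lambda_{v_j}|d_{v_j}|_\Sigma^2\ge\mathbb E_q\frac{\Theta^2}{\max\{1,L^{3/2}\Theta\}}\ge L^{-3/2}\,\mathbb E_q\Theta-L^{-3}.$$

Thus $\mathbb E_q\Theta\le37L^{3/2}n$. By (3), also $\mathbb E_q\Theta\le1/\mu$. Since $\sum_j|d_{v_j}|_\Sigma\le\sqrt L\,\Theta$, it follows that

$$\mathbb E_q\sum_{j=1}^J|d_{v_j}|_\Sigma\le37L^2\min\{n,\ \sqrt n/\varepsilon\}.\tag{5}$$

This estimate determines the admissible noise.

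**The scores.** With $\varphi$ built from this $\bar x$ and this $\Sigma$, put

$$a_v=\frac{\varphi(h_v)-\varphi(h_{v^-})}{\lambda_v}=\int_0^1\langle\nabla\varphi(h_{v^-}+s\lambda_vd_v),d_v\rangle\,ds.\tag{6}$$

Clearly $|a_v|\le|d_v|$. We claim that for every leaf $y$, with path $y_0,\dots,y_J=y$,

$$f(\bar x)-f(y)\le\mathbb E_q\sum_{j=1}^Ja_{v_j}-\sum_{j=1}^Ja_{y_j}+3\varepsilon.\tag{7}$$

First consider the fixed path. Write $\varphi=\psi+R$, where $\psi$ is the affine function tangent to $\varphi$ at $h_y$. Then $R\ge0$ and $R(h_y)=0$. Since $\sum_jd_{y_j}=y-\bar x$, summation by parts gives

$$\varphi(0)+\sum_{j=1}^Ja_{y_j}=\psi(y-\bar x)+\sum_{j=1}^J\Big(\frac1{\lambda_{y_{j-1}}}-\frac1{\lambda_{y_j}}\Big)R(h_{y_{j-1}})\le\psi(y-\bar x).$$

Apply (C) with $h=h_y$, and then (B) with $h'=0$. This yields

$$\varphi(0)+\sum_{j=1}^Ja_{y_j}\le f(y)+6\operatorname{tr}(\Sigma H(0))+2\varepsilon.\tag{8}$$

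Now consider the random path. By (B), $H\succeq\frac13(H(0)-\varepsilon I)$ on the segment from $h_{v^-}$ to $h_v$. Taylor's formula gives

$$a_v\ge\langle\nabla\varphi(h_{v^-}),d_v\rangle+\frac{\lambda_v}6\big(\langle H(0)d_v,d_v\rangle-\varepsilon|d_v|^2\big).$$

The first term has zero mean over the children of a vertex. Using (4), (3) and (A), we obtain

$$\mathbb E_q\sum_{j=1}^Ja_{v_j}\ge6\operatorname{tr}\big((\Sigma-\mu^2I)H(0)\big)-\frac\varepsilon6\ge6\operatorname{tr}(\Sigma H(0))-\varepsilon.$$

Together with (8) and $f(\bar x)\le\varphi(0)$, this proves (7).

## 4. The gradient-free method and its rate under arbitrary noise

We now estimate all the scores at once from at most $L$ calls.

Let $P_k$ be the spectral projector of $\Sigma$ for the eigenvalues in $[4^k\mu^2,4^{k+1}\mu^2)$, where $0\le k\le\log_2(1/\mu)$. These projectors sum to $I$, and there are at most $L$ of them. Draw independent vectors $W,U^0,U^1,\dots$ from $\mathrm N(0,\Sigma)$. For each $k$, call the oracle at

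$$\bar x+W+U^k\qquad\text{and}\qquad\bar x+W+U^k-2P_kU^k.$$

Denote the answers by $F_k^+$ and $F_k^-$, and put

$$g=\sum_k\frac{F_k^+-F_k^-}2\,\Sigma^{-1}P_kU^k.\tag{9}$$

Let $g^0$ be the same vector computed from exact values. The reflection $I-2P_k$ preserves the law of $U^k$, so Gaussian integration by parts gives

$$E[g^0\mid W]=E[\nabla f(\bar x+W+U^0)\mid W].\tag{10}$$

To bound the second moment, condition on $W$, on $(I-P_k)U^k$ and on the sample $\eta$ of call $k$. The exact half-difference $\chi$ in (9) is then an odd function of $\Sigma^{-1/2}P_kU^k$, which is a standard Gaussian vector in the range of $P_k$. Its Lipschitz constant is at most $A=2^{k+1}\mu M_2(\eta)$. The Gaussian Poincaré inequality $\operatorname{Var}u\le E|\nabla u|^2$, applied to $\chi$ and to $\chi^2$, gives $E\chi^4\le5A^4$.

For a fixed $d$, the factor $\langle\Sigma^{-1}P_kU^k,d\rangle$ is a centered Gaussian variable with variance $|P_kd|_\Sigma^2\le4^{-k}\mu^{-2}|P_kd|^2$. We apply the Cauchy–Schwarz inequality and average over $\eta$. The $k$-th term of $\langle g^0,d\rangle$ then has second moment at most $4\sqrt{15}\,|P_kd|^2$. Given $W$, the terms are independent, and by (10) the mean of their sum is at most $|d|$ in absolute value. Hence

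$$E[\langle g^0,d\rangle^2\mid W]\le17|d|^2.\tag{11}$$

However the errors are chosen,

$$|\langle g-g^0,d\rangle|\le\delta\sum_k|\langle\Sigma^{-1}P_kU^k,d\rangle|.\tag{12}$$

The right side is independent of $W$. Its root mean square is at most $\delta\sum_k|P_kd|_\Sigma\le\delta\sqrt L\,|d|_\Sigma$.

For each vertex other than the root define

$$w_v=\int_0^1\exp\Big(\langle h(s),\Sigma^{-1}W\rangle-\tfrac12|h(s)|_\Sigma^2\Big)ds,\qquad h(s)=h_{v^-}+s\lambda_vd_v.$$

The integrand is the likelihood ratio for shifting $W$ by $h(s)$. Therefore $Ew_v=1$ and $Ew_v^2\le e^{1/L}$. By (10) and (6), $E[w_v\langle g^0,d_v\rangle]=a_v$.

Put $\beta_v=\delta_0\sqrt L\,|d_v|_\Sigma$ and

$$\ell_v=\begin{cases}w_v\langle g,d_v\rangle-\beta_v,&\beta_v\le|d_v|,\\[2pt]-|d_v|,&\beta_v>|d_v|.\end{cases}$$

For $\delta\le\delta_0$ we have

$$a_v-2\beta_v\le E\ell_v\le a_v,\qquad(E\ell_v^2)^{1/2}\le7|d_v|.\tag{13}$$

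In the first case this follows from (11) and (12), and in the second from $|a_v|\le|d_v|$.

Finally, set $\ell=0$ at the root and define, from the leaves upward,

$$\Lambda_v=\ell_v+\sum_{u:\,u^-=v}q_u\Lambda_u.$$

By (3), (13) and Minkowski's inequality,

$$(E\Lambda_v^2)^{1/2}\le112\,r_j\quad\text{at level }j\ge1.\tag{14}$$

**The method.** Put $\alpha_j=\sqrt{\mathcal H(r_j)/T}\,/(112r_j)$. Start with equal weights on the children of each vertex. For $t=1,\dots,T$:

1. Compute $\bar x^t=\bar x$ and $\Sigma$ from the current weights.
2. Make the calls in (9) and compute all $\Lambda_v$.
3. For each $v$ of level $j\ge1$, multiply $q_v$ by $e^{-z_v}$, where $z_v=\max\{\alpha_j\Lambda_v,-1\}$. Renormalize among the children of each vertex.

The output is $\hat x=\frac1T\sum_t\bar x^t$.

**Theorem 1.** *Let conditions 1 and 2 hold with $p=2$, and let the oracle satisfy Assumption 1 with $\delta\le\delta_0$. Then for*

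$$T=1+\left\lfloor\Big(\frac{672M_2\Gamma}{\varepsilon}\Big)^2\right\rfloor$$

*the method makes at most $LT$ calls, and $E[f(\hat x)]-f_*\le6\varepsilon$.*

**Proof.** Work in the rescaled units. Fix a leaf $y$ with $f(y)\le f_*+\varepsilon$. Estimates (13) and (14) hold at each iteration conditionally on the past.

Fix $j$, and let $\sum_v$ run over the children of $y_{j-1}$. For $z\ge-1$ we have $e^{-z}\le1-z+z^2$. So one iteration increases $\ln q_{y_j}$ by at least

$$\sum_vq_v(z_v-z_v^2)-z_{y_j}.$$

The total increase is at most $\mathcal H(r_j)$. Moreover,

$$\alpha_j\Lambda_v\le z_v\le\alpha_j\Lambda_v+\alpha_j^2\Lambda_v^2,\qquad z_v^2\le\alpha_j^2\Lambda_v^2.$$

With (14) this gives

$$E\sum_{t=1}^T\Big(\sum_vq_v\Lambda_v-\Lambda_{y_j}\Big)\le\frac{\mathcal H(r_j)}{\alpha_j}+2\alpha_jT(112r_j)^2=336\,r_j\sqrt{T\mathcal H(r_j)}.$$

If $\mathcal H(r_j)=0$, there is only one child and the left side is zero.

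The bracket equals $\Lambda_{y_{j-1}}-\ell_{y_{j-1}}-\Lambda_{y_j}$, so the sum over $j$ telescopes. Since $\sum_jr_j\sqrt{\mathcal H(r_j)}\le2\Gamma$, we obtain

$$E\sum_{t=1}^T\Big(\mathbb E_q\sum_j\ell_{v_j}-\sum_j\ell_{y_j}\Big)\le672\,\Gamma\sqrt T\le\varepsilon T.$$

By (13), replacing $\ell$ by $a$ adds at most $2\,\mathbb E_q\sum_j\beta_{v_j}$ per iteration. By (5) and (2), this is at most $\varepsilon$. Now (7) gives

$$E\sum_t\big(f(\bar x^t)-f(y)\big)\le5\varepsilon T,$$

and convexity completes the proof. □

**Remark 2.** The oracle may know the solution and aim all its errors at the path to $y$. This does no harm, because every score is underestimated. We pay for the underestimation only on average over $q$, which is exactly what (5) controls.

**Remark 3.** Sudakov's inequality [17] states that $r\sqrt{\mathcal H(r)}\le C\,E\max_{x\in Q}\langle Z,x\rangle$, where $Z\sim\mathrm N(0,I)$ and $C$ is an absolute constant. On the unit $l_p$ ball, Theorem 1 therefore gives $\tilde O(M_2^2n^{2-2/p}/\varepsilon^2)$ calls. These are the rates of [1, Table 4] for convex functions and exact directional derivatives. In terms of $M_p$ they are $\tilde O(M_p^2n/\varepsilon^2)$.

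## 5. Transferring the results of Section 4 to the simplex with feasible queries

Let $n\ge2$. Suppose that $f(\cdot\,;\eta)$ is defined only on $S_n(1)$ and satisfies conditions 1 and 2 there with $p=1$. For the analysis, extend it to $\mathbb R^n$ by

$$\min_{y\in S_n(1)}\{f(y;\eta)+M_1(\eta)\|x-y\|_1\}.$$

This preserves both conditions.

Let $\theta=\varepsilon/M_1\le1/2$. We run the method inside the hyperplane $\sum_ix_i=1$, with

$$Q=\{x\in S_n(1):\ x_i\ge\theta/n\ \text{for all }i\},\qquad M_2=\sqrt nM_1,\qquad D=2.$$

Theorem 1 applies, since its proof used $n$ only as an upper bound on the dimension. If a query falls outside $S_n(1)$, we do not submit it. Instead we stop and return the center of the simplex.

**Theorem 2.** *In this setting let $L=40\ln(4n^{3/2}M_1/\varepsilon)$, and let Assumption 1 hold with*

$$\delta\le\frac{\varepsilon}{74\,nL^{5/2}}.$$

*Then the method makes at most*

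$$N=1412\,\frac{M_1^2\,nL^3\ln n}{\varepsilon^2}$$

*calls, all at points of the simplex, and $E[f(\hat x)]-\min_{S_n(1)}f\le9\varepsilon$.*

**Proof.** Sample $s$ vertices of the simplex with probabilities $x_i$. Their average is at mean square distance at most $1/s$ from $x$ (Maurey's argument). Since $Q$ is a shrunken copy of the simplex,

$$\mathcal H(r)\le\lceil r^{-2}\rceil\ln n\le5r^{-2}\ln n\qquad(r\le2).$$

So $\Gamma\le\sqrt{5\ln n}\,L/40$, which gives the bound on the number of calls. The minimum over $Q$ exceeds the minimum over $S_n(1)$ by at most $2\theta M_1=2\varepsilon$.

It remains to bound the probability of stopping. Let $\sigma_i^2$ be the variance of the $i$-th coordinate under $\mathrm N(0,\Sigma)$. By the Cauchy–Schwarz inequality, $\lambda_v|[d_v]_i|\le\sigma_iL^{-3/2}$. The points $x_{v_j}$ are nonnegative and have mean $\bar x$, so $\mathbb E_q|[d_{v_j}]_i|\le2\bar x_i$. Equation (4) now gives

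$$\sigma_i^2\le\mu^2+\frac{\sigma_i\bar x_i}{18\sqrt L}.$$

In the original units, $\mu=\theta/(nL)\le\bar x_i/L$. Hence

$$\sigma_i\le\mu+\frac{\bar x_i}{18\sqrt L}\le\frac{\bar x_i}{2\sqrt L}.$$

Given the earlier iterations, each query has law $\mathrm N(\bar x,2\Sigma)$. A given coordinate is therefore negative with probability at most $e^{-L}$. The method stops with probability at most $2Nne^{-L}$, and its error is then at most $2M_1$. By the choice of $L$, the product of these two numbers is below $\varepsilon$. Theorem 1 supplies the remaining $6\varepsilon$. □

## 6. Lower bounds for the noise level and for the number of calls

In this section a method is any randomized procedure that makes at most $N$ calls, anywhere in $\mathbb R^n$, and returns a point of $Q$. It *has accuracy $\varepsilon$* if its expected error is at most $\varepsilon$ for all problems satisfying conditions 1 and 2 and all oracles satisfying Assumption 1.

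The first bound follows the scheme of [8]: the oracle answers according to a function that does not depend on the solution.

**Theorem 3.** *Let $Q\supseteq S_n(1)$ and $0<\delta\le\varepsilon\le M_pn^{1/p-1}/8$. Every method of accuracy $\varepsilon$ satisfies*

$$2N+1\ge\tfrac16\,2^{\,n\delta/(256\varepsilon)}.$$

*This holds already for deterministic losses and answers that are multiples of $\delta$. If all queries lie in $S_n(1)$, it holds for the oracle that simply rounds to the nearest multiple of $\delta$.*

**Proof.** Put $k=\lfloor n\delta/(512\varepsilon)\rfloor$. We may assume $k\ge1$. Let $S$ be a uniformly random set of $2k$ indices. Define

$$f_S(x)=8\varepsilon\max\Big\{\|x\|_1-2,\ \max_{B:\,|B\cap S|\ge k}\Big(-\sum_{i\in B}x_i\Big)\Big\},$$

where $B$ runs over subsets of $\{1,\dots,n\}$. Define $f_0$ by the same formula without the restriction on $B$. Then $f_0\ge\max\{f_S,0\}$.

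The function $f_S$ is convex and $8\varepsilon$-Lipschitz in $l_1$, hence $M_p$-Lipschitz in $l_p$. It equals $-4\varepsilon$ at the uniform distribution on $S$.

Call $x$ *uninformative* if $f_0(x)-f_S(x)<\delta/2$. We show that each fixed $x$ is uninformative with probability at least $1-4^{-k}$.

If the positive coordinates of $x$ sum to at least 2, the term $\|x\|_1-2$ attains both maxima, and $f_S(x)=f_0(x)$. Otherwise fewer than $n/16$ coordinates are at least $32/n$. The set $S$ contains $k$ or more of them with probability at most $\binom{2k}k16^{-k}\le4^{-k}$. If it does not, let $B$ consist of all negative coordinates together with $k$ coordinates from $S$ that are below $32/n$. This choice shows that

$$f_0(x)-f_S(x)<256k\varepsilon/n\le\delta/2.$$

Let the oracle return the multiple of $\delta$ nearest to $f_0(x)$ at uninformative points, and the multiple nearest to $f_S(x)$ elsewhere. Its error is below $\delta$. On the simplex $f_0=0$, so there it coincides with ordinary rounding of $f_S$.

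Run the method on the rounded values of $f_0$. Its queries and its output are independent of $S$. With probability at least $1-(2N+1)4^{-k}$, all these points are uninformative. In that case the run on $f_S$ is identical, and its error is at least $4\varepsilon-\delta/2\ge7\varepsilon/2$. Accuracy $\varepsilon$ therefore forces $2N+1\ge\frac574^k$, which implies the claim. □

**Remark 4.** It is suggested in [1, Section 3] that randomizing the last bit reduces rounding to noise independent of the query. A method can perform this randomization itself. By Theorem 3, rounding with $\delta$ proportional to $\varepsilon$ still costs $e^{\Omega(n)}$ calls, whereas independent noise of that size costs polynomially many [1]. So no such reduction exists.

The second bound is a standard application of Fano's inequality. It confirms that Theorems 1 and 2 waste no calls. For balls, bounds of this type are in [2].

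**Theorem 4.** *Let $\delta=0$. Suppose that $Q$ contains $m\ge2$ points at pairwise $l_p$ distance at least $r$, where $r\ge24\varepsilon/M_p$. Every method of accuracy $\varepsilon$ satisfies*

$$N\ge\frac{M_p^2r^2\ln m}{3456\,\varepsilon^2\ln(53n^2)}.$$

**Proof.** Let $z$ be uniform on these points. Put $R=\max_Q\|x\|_p$, $\tau=(24\varepsilon/(M_pr))^2\le1$, and

$$s(x)=\max\{\|x-z\|_p,\ 2\|x\|_p-2R\},\qquad f(x;\eta)=\frac{M_p\zeta}{3\sqrt\tau}\big(s(x)+\langle\xi,x\rangle+\xi_0\big).$$

Here $\eta=(\zeta,\xi,\xi_0)$ has independent components $\zeta\sim\mathrm{Bernoulli}(\tau)$, $\xi\sim\mathrm N(0,I/n)$ and $\xi_0\sim\mathrm N(0,R^2/n)$. Condition 2 holds because $E(2+|\xi|)^2\le9$.

On $Q$ we have $f(x)=8\varepsilon\|x-z\|_p/r$. By Markov's inequality, the output identifies $z$ with probability at least $3/4$. By Fano's inequality, the answers carry at least $\frac16\ln m$ nats of information about $z$.

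A call carries no information if $\zeta=0$. The same is true if both points have $l_p$ norm at least $3R$, since there $s$ does not depend on $z$. In the remaining case, $s$ agrees at the two points with an affine function $\langle a,\cdot\rangle+b$ such that $|a|\le2\sqrt n$ and $|b|\le10\sqrt nR$.

The answer is then a known linear image, of rank at most two, of $(a+\xi,b+\xi_0)$. This is a Gaussian channel of dimension at most two, with unit noise and signal power at most $104n^2$. It carries at most $\ln(1+52n^2)$ nats. The chain rule gives $N\tau\ln(53n^2)\ge\frac16\ln m$. □

Let $N(\varepsilon,\delta)$ be the least number of calls needed for accuracy $\varepsilon$. Take $p=2$, and let $D$ be the diameter of $Q$. A maximal $r$-separated set has at least $e^{\mathcal H(r)}$ points, and

$$\Gamma^2\le L^2\sup_{r\ge\varepsilon/(4M_2)}r^2\mathcal H(r).$$

Theorems 1 and 4 therefore give, for **every** convex compact set,

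$$N(6\varepsilon,\delta_0)\le CL^4\,N(\varepsilon/96,\,0),\tag{15}$$

where $C$ is an absolute constant.

Table 2 collects the consequences, using three further facts.

- The simplex in $l_1$ and the unit ball of $l_p$ contain $e^{cn}$ points at pairwise distance at least $c$, for an absolute constant $c>0$.
- Every convex body contains a homothetic copy of $S_n(1)$, so Theorem 3 applies to it when $\varepsilon$ is small.
- Put $l=\ln(8(2N+1))$, and let $n\ge8l$ and $\varepsilon\le M_2/8$. On the unit Euclidean ball, no method has accuracy $\varepsilon$ once $\delta\ge8\varepsilon l/n+16\sqrt2\,\varepsilon^2\sqrt l/(M_2\sqrt n)$ [6, Corollary W.5].

**Table 2**

| Set and norm | Optimal number of calls | Noise threshold | Range of $\varepsilon$ |
|---|---|---|---|
| Simplex, $l_1$ | $M_1^2n/\varepsilon^2$ | $\varepsilon/n$ | $\varepsilon\le cM_1$ |
| Unit $l_p$ ball, $l_p$ | $M_p^2n/\varepsilon^2$ | $\varepsilon/n$ | $\varepsilon\le cM_pn^{1/p-1}$ |
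| Unit $l_2$ ball, $l_2$ | $M_2^2n/\varepsilon^2$ | $\max\{\varepsilon/n,\ \varepsilon^2/(M_2\sqrt n)\}$ | $\varepsilon\le cM_2$ |
| Any convex body, $l_2$ | $M_2^2\Gamma^2/\varepsilon^2$ | $\varepsilon/n$ | $\varepsilon\le c(Q)M_2$ |

The entries hold up to powers of $L$ and constant factors in $\varepsilon$. Below the threshold, the noiseless number of calls suffices. Above it, provided that $n\ge L^2$, the number of calls is at least $e^{\Omega(L^2)}$, which is superpolynomial.

## 7. Conclusion

Inequality (15) says that, up to logarithms, arbitrary errors of order $\varepsilon/n$ do not affect the complexity of two-point stochastic convex optimization on any convex compact set. On the simplex with the $l_1$ norm, this level is the threshold at all accuracies $\varepsilon\le cM_1$.

This also settles the length of the mantissa there. Suppose that the answers are multiples of $2^{-b}M_1$, with an error of at most one unit in the last place. Then

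$$b=\log_2\frac{nM_1}{\varepsilon}\pm O\Big(\log\log\frac{nM_1}{\varepsilon}\Big)$$

bits are sufficient for the optimal rate. For $n\ge L^2$, they are also necessary for any polynomial rate. The earlier guarantees at the optimal rate required $\log_2n+2\log_2(M_1/\varepsilon)$ bits.

Two questions remain open. We have not determined the exact powers of the logarithms. We also do not know whether Theorem 2 can be achieved with polynomially many arithmetic operations.

## Appendix 1

**Lemma.** *Let $f$ be convex and 1-Lipschitz on $\mathbb R^n$. Let $0<\varepsilon<1$, $L=40\ln(2n/\varepsilon)$, $\mu=\varepsilon/(L\sqrt n)$ and $\Sigma\succeq\mu^2I$. Then properties (A), (B) and (C) hold.*

**Proof.** By mollifying $f$ and passing to the limit, we may assume that $f$ is smooth with bounded Hessian.

(A) Since $2\Sigma\succeq\mu^2I$, we can write $\varphi(h)=E\,u(h+\mu Z)$, where $u$ is 1-Lipschitz and $Z\sim\mathrm N(0,I)$. Integration by parts gives

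$$\operatorname{tr}H(h)=\mu^{-1}E\langle\nabla u(h+\mu Z),Z\rangle\le\sqrt n/\mu.$$

(B) Let $\gamma$ be the standard Gaussian density. Put $b=(2\Sigma)^{-1/2}(h'-h)$, so that $|b|^2\le1/(2L)$. Every real $a$ satisfies $1\le e^a+e^{-La}$. Taking $a=1+\langle b,z\rangle$, we get

$$\gamma(z)\le e^{1+|b|^2/2}\gamma(z-b)+e^{-L+L^2|b|^2/2}\gamma(z+Lb)\le3\gamma(z-b)+e^{-3L/4}\gamma(z+Lb).$$

Integrate this against the positive semidefinite matrix $\nabla^2f(\bar x+h+(2\Sigma)^{1/2}z)$. The result is

$$H(h)\preceq3H(h')+e^{-3L/4}H\big(h-L(h'-h)\big).$$

By (A), the last term has norm at most $Le^{-3L/4}n/\varepsilon\le e^{-L/2}n/\varepsilon\le\varepsilon$.

(C) Put $X=\bar x+h+G$ and average the inequality $f(y)\ge f(X)+\langle\nabla f(X),y-X\rangle$. Integration by parts gives $E\langle\nabla f(X),G\rangle=2\operatorname{tr}(\Sigma H(h))$, and (C) follows. □
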